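# A Short Proof of Exponential Convergence of Gradient Methods in Concave Network Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kadan and Fu state that Optimistic Gradient Ascent converges exponentially, in last iterate, in network zero-sum games with smooth and strongly concave payoffs. We give a short, self-contained proof. It rests on an invariant that needs only smoothness: once an optimistic step is at most $\sqrt2$ times as long as the plain gradient step, so are all later ones. Given this, an ordinary Euclidean distance contracts at every step. When each player's gradient is Lipschitz in the whole strategy profile, we obtain the stated step size, rate and constant from arbitrary starting points. Under two other readings of the smoothness hypothesis the statement is false, and the same proof gives a corrected version with the same rate. We also give short proofs for Gradient Ascent and for linear payoffs, where the stated bound needs a prefactor.

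**Keywords:** Network zero-sum games · Last iterate convergence · Optimistic gradient ascent · Monotone operators.

## 1 Introduction

When several learners are trained against one another, the strategies that matter are the last ones played. Kadan and Fu [1] studied the convergence of these strategies in *network zero-sum games* (NZSGs), where players interact along the edges of a graph and the payoffs add up to zero. They considered Gradient Ascent (GA) and Optimistic Gradient Ascent (OGA).

We take their Theorem 4 as the main theorem. It concerns $n$ players with $\alpha$-strongly concave, $\beta$-smooth payoffs, each of whom starts within distance $r$ of her equilibrium strategy. It asserts that OGA with step size $\eta=1/(2n\beta)$ satisfies

$$\sum_i\|\mathbf x_i^{t+1}-\mathbf x_i^*\|^2\le\Big(1-\frac{\alpha}{4n\beta}\Big)^t\,2(n+1)r^2. \tag{1}$$

The difficulty with OGA is that it predicts the next gradient by the previous one. Existing proofs control the prediction error and the distance to equilibrium together, in a Lyapunov function that trades one against the other.

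We observe that without constraints the two can be treated separately. The error is governed by a scalar recursion $e_{t+1}\le 2\ell^2e_t$ with $\ell\le 1/2$, whose proof takes one line and involves neither concavity nor the equilibrium (Lemma 2). For the usual initializations $e_1\le0$, so the error term can be dropped at every step and a Euclidean distance contracts (Lemma 3). An arbitrary initialization adds only a geometrically decaying term. The network structure is handled by letting each player toss a coin (Lemma 1).

Two qualifications about the statements in [1] are needed.

- The displayed definition of smoothness mixes edge payoffs with total payoffs. If the gradient of each total payoff is $\beta$-Lipschitz in the profile, we prove (1) exactly as stated. If smoothness is imposed edge by edge, as the accompanying text suggests, OGA can diverge at the stated step size. We recover the stated rate with half that step size. We also treat a third reading.
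- The OGA bound for linear payoffs [1, Theorem 2] is false without a prefactor. We prove it with the same step size and rate and an explicit prefactor.

Our Theorems 1–4 are numbered like their counterparts in [1], and no result of [1] is used. Section 4 contains the counterexamples.

### 1.1 Related Work

Zero-sum network games with finitely many actions were studied by Cai and Daskalakis [2] and Cai et al. [3]. Kadan and Fu [1] allowed concave payoffs. They also noted that these games are monotone, so that the results of Azizian et al. [4] apply. Our Lemma 1 reproves this fact. We rely on the main text of [1] and have not consulted its supplementary file.

OGA and its two-sequence form go back to Popov [5]. The shortest proofs of exponential convergence that we know treat strongly monotone $L$-Lipschitz operators. Gidel et al. [6], Mokhtari et al. [7] and Azizian et al. [4] add a weighted memory term to a squared distance, and absorb the error by Young's inequality. They take $\eta L\le1/4$, whereas the natural Lipschitz bounds for (1) give $\eta L$ as large as $1/\sqrt8$ or $1/2$, depending on the reading.

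Malitsky and Tam [8, Theorem 2.9] allow $\eta L<1/2$. They split an energy with a cross term into two parts and reweight the parts with an auxiliary parameter. The resulting contraction vanishes as $\eta L\to1/2$. Kotsalis et al. [9] and Huang and Zhang [10] reach $\eta L=1/2$, but they reduce the extrapolation weight and so change the algorithm. Our argument covers unmodified OGA for all $\eta L\le 1/2$ (with $\eta\alpha\le1/4$, which is automatic here) and has no parameter to tune. Unlike [6, 8, 9, 10], it does not handle projections, which (1) does not involve.

The step we have not found in earlier work is Lemma 2. The expansion behind (6) below is standard, and the completed square in (7) is as in [8]. When $e_1\le0$, Lemma 2 says that OGA meets the relative error criterion of Solodov and Svaiter [11].

For two-player bilinear games, Liang and Stokes [12] factored the OGA recursion, and de Montbrun and Renault [13] determined the optimal rate. Section 3.1 uses the same factorization, arranged so that a double root needs no separate treatment. The arguments for GA are classical.

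### 1.2 Notations and Mathematical Conventions

Boldface letters are vectors. On a vector, a superscript is a time and a subscript is a player. Norms are Euclidean, $d(\mathbf x,S)$ is the distance from $\mathbf x$ to a set $S$, $a^+=\max(a,0)$, and $\mathrm i$ is the imaginary unit. A differentiable function $f$ is *$\alpha$-strongly concave* if, for all $\mathbf u,\mathbf u'$,

$$f(\mathbf u')\le f(\mathbf u)+\langle\nabla f(\mathbf u),\mathbf u'-\mathbf u\rangle-\tfrac\alpha2\|\mathbf u'-\mathbf u\|^2 .$$

The case $\alpha=0$ is ordinary concavity.

## 2 Network Zero-sum Games Basics

**Definition 1.** An *unconstrained NZSG* has $n\ge2$ players, who are the vertices of a graph with edge set $E$ and no loops. Player $i$ chooses $\mathbf x_i\in\mathbb R^{d_i}$, where $d_i\ge1$, and receives

$$p_i(\mathbf x)=\sum_{j:\,[i,j]\in E}p_{ij}(\mathbf x_i,\mathbf x_j).$$

We require $\sum_ip_i(\mathbf x)=0$ for every profile $\mathbf x$. The individual edge games need not be zero-sum.

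Throughout, $p_i$ is differentiable and concave in $\mathbf x_i$. The payoffs are *$\alpha$-strongly concave* if each $p_i$ is so in $\mathbf x_i$. We write $(\mathbf y_i,\mathbf x_{-i})$ for $\mathbf x$ with its $i$-th block replaced by $\mathbf y_i$, and we put

$$\mathbf v_i(\mathbf x)=\nabla_{\mathbf x_i}p_i(\mathbf x),\qquad \mathbf v=(\mathbf v_1,\dots,\mathbf v_n).$$

By concavity, the Nash equilibria are exactly the zeros of $\mathbf v$.

**Lemma 1.** *In an NZSG with $\alpha$-strongly concave payoffs, $\alpha\ge0$, all profiles $\mathbf x,\mathbf y$ satisfy*

$$\langle\mathbf v(\mathbf x)-\mathbf v(\mathbf y),\mathbf x-\mathbf y\rangle\le-\alpha\|\mathbf x-\mathbf y\|^2 .$$

*Proof.* Let each player $i$ independently play $\mathbf x_i$ or $\mathbf y_i$ with equal probability. On each edge the four combinations are equally likely, and the expected total payoff is zero. Hence

$$0=\sum_i\big[p_i(\mathbf x)+p_i(\mathbf y)+p_i(\mathbf y_i,\mathbf x_{-i})+p_i(\mathbf x_i,\mathbf y_{-i})\big].$$

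Bound the third term by strong concavity at $\mathbf x$ and the fourth by strong concavity at $\mathbf y$. Since $\sum_ip_i(\mathbf x)=\sum_ip_i(\mathbf y)=0$, this leaves

$$0\le\langle\mathbf v(\mathbf x),\mathbf y-\mathbf x\rangle+\langle\mathbf v(\mathbf y),\mathbf x-\mathbf y\rangle-\alpha\|\mathbf x-\mathbf y\|^2.\qquad\square$$

## 3 Last Iterate Convergence in NZSGs

Fix a step size $\eta>0$ and write $\mathbf g^t=\eta\,\mathbf v(\mathbf x^t)$. The two update rules are

$$\mathbf x^{t+1}=\mathbf x^t+\mathbf g^t\qquad(t\ge0),\tag{GA}$$

$$\mathbf x^{t+1}=\mathbf x^t+2\mathbf g^t-\mathbf g^{t-1}\qquad(t\ge1).\tag{OGA}$$

OGA needs two initial profiles. We call the start *standard* if $\mathbf x^1=\mathbf x^0+\mathbf g^0$ or $\mathbf x^1=\mathbf x^0$. The proof of the main theorem is in Section 3.2 and does not depend on Section 3.1.

### 3.1 Linear NZSGs

Suppose every $p_{ij}$ is bilinear, so that $\mathbf v(\mathbf x)=H\mathbf x$ for a matrix $H$, which we assume nonzero. The set of equilibria is $X^*=\ker H$. Let $\omega$ and $\rho$ be the smallest and largest moduli of the nonzero eigenvalues of $H$.

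**Theorem 1.** *Under GA, $d(\mathbf x^t,X^*)^2\ge(1+\eta^2\omega^2)^t\,d(\mathbf x^0,X^*)^2$ for all $t\ge0$.*

**Theorem 2.** *Run OGA with $\eta=1/(2\rho)$ from profiles $\mathbf x^0,\mathbf x^1$ within distance $r$ of $X^*$. Put*

$$q=\tfrac12+\tfrac12\sqrt{1-\omega^2/\rho^2},\qquad K_t=\sum_{k=0}^t(2q)^{-k/2}.$$

*Then $d(\mathbf x^{t+1},X^*)^2\le4K_t^2\,q^t\,r^2$ for all $t\ge 0$. The sequence $K_t$ is bounded if $\omega<\rho$, and $K_t=t+1$ if $\omega=\rho$.*

*Proof of Theorems 1 and 2.* Lemma 1, applied to the game and to its negative, gives $\langle H\mathbf x,\mathbf x\rangle=0$. So $H$ is antisymmetric and has an orthonormal complex eigenbasis, with eigenvalues $\mathrm i\nu$ for real $\nu$. Let $\mathbf z^t$ collect the coordinates of $\mathbf x^t$ with $\nu\ne0$, so that $\|\mathbf z^t\|=d(\mathbf x^t,X^*)$. GA multiplies each coordinate by $1+\mathrm i\eta\nu$, which proves Theorem 1.

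For OGA, follow one such coordinate $z_t$ and write $\nu/\rho=\sin2\theta$ with $|\theta|\le\pi/4$. The numbers $a=e^{\mathrm i\theta}\cos\theta$ and $b=\mathrm ie^{-\mathrm i\theta}\sin\theta$ have sum $1+2\mathrm i\eta\nu$ and product $\mathrm i\eta\nu$. The update therefore reads

$$z_{t+1}-bz_t=a(z_t-bz_{t-1})=\dots=a^t(z_1-bz_0).$$

In every coordinate, $|a|^2=\frac12(1+\cos2\theta)\le q$ and $|b|^2\le\frac12$. Hence $\|\mathbf z^{t+1}\|\le\|\mathbf z^t\|/\sqrt2+2rq^{t/2}$. Induction from $\|\mathbf z^1\|\le r$ gives $\|\mathbf z^{t+1}\|\le2rK_tq^{t/2}$. $\square$

### 3.2 Smooth and Strongly Concave Payoffs

We distinguish three readings of smoothness.

**Definition 2.** The payoffs are

- *jointly $\beta$-smooth* if each $\mathbf v_i$ is $\beta$-Lipschitz in $\mathbf x$;
- *blockwise $\beta$-smooth* if each $\mathbf v_i$ is $\beta$-Lipschitz in each of $\mathbf x_1,\dots,\mathbf x_n$ separately;
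- *edgewise $\beta$-smooth* if each $\nabla_{\mathbf x_i}p_{ij}$ is $\beta$-Lipschitz in $\mathbf x_i$ and in $\mathbf x_j$ separately.

In the three cases, $\|\mathbf v_i(\mathbf x)-\mathbf v_i(\mathbf y)\|$ is at most

$$\beta\|\mathbf x-\mathbf y\|,\qquad \sqrt n\beta\|\mathbf x-\mathbf y\|,\qquad n\beta\|\mathbf x_i-\mathbf y_i\|+\sqrt n\beta\|\mathbf x-\mathbf y\|,$$

respectively. The last two bounds follow by changing one block at a time. So $\mathbf v$ is $L$-Lipschitz with

$$L=\sqrt n\,\beta,\qquad L=n\beta,\qquad L=2n\beta,\quad\text{respectively.}\tag{2}$$

In the next two theorems, the game is an unconstrained NZSG with $\alpha$-strongly concave payoffs, $\alpha>0$. Second derivatives are not needed.

**Theorem 3.** *Under any of the three smoothness conditions there is a unique Nash equilibrium $\mathbf x^*$. Suppose the payoffs are jointly $\beta$-smooth and $\|\mathbf x_i^0-\mathbf x_i^*\|\le r$ for all $i$. Then GA with $\eta=\alpha/(2n\beta^2)$ satisfies*

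$$\|\mathbf x^t-\mathbf x^*\|^2\le\Big(1-\frac{3\alpha^2}{4n\beta^2}\Big)^tnr^2\qquad(t\ge0).$$

**Theorem 4 (main theorem).** *Run OGA from profiles with $\|\mathbf x_i^0-\mathbf x_i^*\|\le r$ and $\|\mathbf x_i^1-\mathbf x_i^*\|\le r$ for all $i$. Let $\gamma=1-\alpha/(4n\beta)$.*

*(a) If the payoffs are jointly $\beta$-smooth and $\eta=1/(2n\beta)$, then*

$$\|\mathbf x^{t+1}-\mathbf x^*\|^2\le2(n+1)r^2\,\gamma^t\qquad(t\ge0).$$

*(b) Suppose the payoffs are blockwise $\beta$-smooth and $\eta=1/(2n\beta)$, or edgewise $\beta$-smooth and $\eta=1/(4n\beta)$. Then $\|\mathbf x^{t+1}-\mathbf x^*\|^2$ is at most $2nr^2\gamma^t$ from a standard start, and at most $13nr^2\gamma^t$ from any start.*

*Proof of Theorem 3.* By Lemma 1, the map $\mathbf x\mapsto\mathbf x+\eta\mathbf v(\mathbf x)$ multiplies squared distances by at most $1-2\eta\alpha+\eta^2L^2$. For small $\eta$ it is a contraction, so $\mathbf v$ has exactly one zero. For $L^2=n\beta^2$ and the stated $\eta$, the factor is $1-3\alpha^2/(4n\beta^2)$. $\square$

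We turn to OGA. Translate so that $\mathbf x^*=\mathbf 0$, and set $\ell=\eta L$ and $\mu=\eta\alpha$, with $L$ as in (2). Varying $\mathbf x_i$ alone shows that $\alpha\le\beta$ under joint or blockwise smoothness, and that $\alpha\le n\beta$ under edgewise smoothness. So in every case of Theorem 4,

$$\ell\le\tfrac12,\qquad\mu\le\tfrac14,\qquad1-\mu\le\gamma.\tag{3}$$

Write $\boldsymbol\delta^t=\mathbf g^t-\mathbf g^{t-1}$. Smoothness and Lemma 1 give

$$\|\boldsymbol\delta^t\|\le\ell\|\mathbf x^t-\mathbf x^{t-1}\|,\qquad\langle\mathbf g^t,\mathbf x^t\rangle\le-\mu\|\mathbf x^t\|^2.\tag{4}$$

For $t\ge1$, define the *excess*

$$e_t=\tfrac12\|\mathbf x^t-\mathbf x^{t-1}\|^2-\|\mathbf g^{t-1}\|^2 .$$

Thus $e_t\le0$ means that the step from $\mathbf x^{t-1}$ is at most $\sqrt2$ times as long as the GA step from that point.

**Lemma 2.** *For all $t\ge1$,*

$$e_{t+1}=\|\boldsymbol\delta^t\|^2-\tfrac12\|\mathbf g^{t-1}\|^2\le2\ell^2e_t.\tag{5}$$

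*Proof.* The equality is the expansion of $e_{t+1}=\frac12\|2\mathbf g^t-\mathbf g^{t-1}\|^2-\|\mathbf g^t\|^2$. The inequality follows from the first bound in (4) and $2\ell^2\le\frac12$. $\square$

**Lemma 3.** *Let $\mathbf w^t=\mathbf x^t-\mathbf g^{t-1}$. For all $t\ge1$,*

$$\|\mathbf w^{t+1}\|^2\le(1-\mu)\|\mathbf w^t\|^2+e_{t+1},\tag{6}$$

$$(1+2\mu-2\ell^2)\|\mathbf x^t\|^2\le\|\mathbf w^t\|^2+e_t.\tag{7}$$

*Proof.* The update gives $\mathbf w^{t+1}=\mathbf x^t+\boldsymbol\delta^t$. Expand the squares and use the equality in (5), then (4) and $2\mu\le\frac12$:

$$\begin{aligned}\|\mathbf w^{t+1}\|^2-\|\mathbf w^t\|^2-e_{t+1}&=2\langle\mathbf g^t,\mathbf x^t\rangle-\tfrac12\|\mathbf g^{t-1}\|^2\\&\le-2\mu\big(\|\mathbf x^t\|^2+\|\mathbf g^{t-1}\|^2\big)\le-\mu\|\mathbf w^t\|^2 .\end{aligned}$$

For (7), let $s=\|\mathbf x^t-\mathbf x^{t-1}\|$. By (4),

$$\|\mathbf w^t\|^2+e_t=\|\mathbf x^t\|^2-2\langle\mathbf g^t-\boldsymbol\delta^t,\mathbf x^t\rangle+\tfrac12s^2\ge(1+2\mu)\|\mathbf x^t\|^2-2\ell s\|\mathbf x^t\|+\tfrac12s^2 .$$

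The last two terms add up to at least $-2\ell^2\|\mathbf x^t\|^2$. $\square$

*Proof of Theorem 4.* Put $R=\sqrt n\,r$, so that $\|\mathbf x^0\|,\|\mathbf x^1\|\le R$. We begin with (b), which shows the mechanism most clearly.

**Part (b), standard start.** If $\mathbf x^1=\mathbf x^0+\mathbf g^0$, then $e_1\le0$ and $\mathbf w^1=\mathbf x^0$. By (5), every $e_t\le0$. So (7) and (6) give, for $t\ge1$,

$$\|\mathbf x^t\|^2\le\frac{2\|\mathbf w^t\|^2}{1+4\mu}\le\frac{2(1-\mu)^{t-1}R^2}{1+4\mu}\le2(1-\mu)^tR^2 .$$

The final bound is trivial for $t=0$. The start $\mathbf x^1=\mathbf x^0$ produces the same trajectory delayed by one step. In both cases $\|\mathbf x^{t+1}\|^2\le2\gamma^tR^2$.

**Part (b), any start.** By (5), $e_{t+1}^+\le\frac12e_t^+$. Since $1-\mu\ge\frac34$, (6) gives

$$\|\mathbf w^{t+1}\|^2+2e_{t+1}^+\le(1-\mu)\|\mathbf w^t\|^2+\tfrac32e_t^+\le(1-\mu)\big(\|\mathbf w^t\|^2+2e_t^+\big).$$

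Initially $\|\mathbf w^1\|\le\frac32R$ and $e_1\le2R^2$. By (7), $\|\mathbf x^{t+1}\|^2\le2(\frac94+4)\gamma^tR^2\le13\gamma^tR^2$.

**Part (a).** The argument is the same, with the first steps estimated closely enough to reach the constant $2(n+1)r^2=(2+\frac2n)R^2$. Here $\ell^2=\frac1{4n}\le\frac18$ and $\gamma=1-\frac\mu2\ge\frac78$. The case $t=0$ is immediate.

We have $\|\mathbf g^0\|,\|\mathbf g^1\|\le\ell R$ and $\langle\mathbf g^1,\mathbf x^1\rangle\le0$. Hence, for $c\ge0$,

$$\|\mathbf x^1+c\,\mathbf g^1-\mathbf g^0\|\le\big(\sqrt{1+c^2\ell^2}+\ell\big)R.\tag{8}$$

Taking $c=2$ and using $(a+b)^2\le\frac32a^2+3b^2$ settles $t=1$:

$$\|\mathbf x^2\|^2\le\Big(\frac32+\frac9{4n}\Big)R^2\le\frac78\Big(2+\frac2n\Big)R^2 .$$

Now let $U_t=\|\mathbf w^t\|^2+e_t^+$. By (5) and (6),

$$U_{t+1}\le(1-\mu)\|\mathbf w^t\|^2+\tfrac1ne_t^+\le\gamma\,U_t.\tag{9}$$

Taking $c=1$ in (8) gives $\|\mathbf w^2\|\le(\sqrt{9/8}+\sqrt{1/8})R=\sqrt2R$. Also $e_2\le\|\boldsymbol\delta^1\|^2\le R^2/n$. The first inequality in (9), with $n\ge2$, therefore yields

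$$U_3\le\Big(2+\frac1{n^2}\Big)R^2\le\Big(1-\frac1{2n}\Big)\Big(2+\frac2n\Big)R^2 .$$

For $t\ge2$, combine (7) and (9) with $1/(1+2\mu)\le1-\mu\le\gamma^2$:

$$\|\mathbf x^{t+1}\|^2\le\frac{\gamma^{t-2}\,U_3}{(1+2\mu)(1-\frac1{2n})}\le\gamma^t\Big(2+\frac2n\Big)R^2.\qquad\square$$

### 3.3 Lipschitz and Strongly Concave Payoffs

Theorems 5 and 6 of [1] assume that an unconstrained game has strongly concave payoffs and globally bounded gradients. Lemma 1 gives $\|\mathbf v(\mathbf x)-\mathbf v(\mathbf y)\|\ge\alpha\|\mathbf x-\mathbf y\|$, so $\mathbf v$ is unbounded whenever $\alpha>0$. No game meets both assumptions, and those two statements hold vacuously.

## 4 Examples

Wherever Section 3 proves less than the corresponding statement of [1], that statement is false. This section gives the counterexamples.

### 4.1 Games with Linear Payoffs

Theorem 2 of [1] asserts $d(\mathbf x^{t+1},X^*)^2\le q^tr^2$. Take $\mathbf x^1=\mathbf x^0$ at distance $r$ from $X^*$. The next step is a GA step, so Theorem 1 gives $d(\mathbf x^2,X^*)^2>r^2>qr^2$. A prefactor is therefore needed in every nonzero linear game.

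If $\omega=\rho$, then $a=b$ and $|a|^2=q$ in the proof of Theorem 2. Start from $\mathbf x^0=\mathbf 0$ and $d(\mathbf x^1,X^*)=r$. Then $z_{t+1}=(t+1)a^tz_1$, so

$$d(\mathbf x^{t+1},X^*)^2=(t+1)^2q^tr^2 .$$

In this case no constant prefactor suffices, and Theorem 2 is tight up to a factor of $4$.

### 4.2 Games with Smooth and Strongly Concave Payoffs

On the complete graph, give each player the strategy set $\mathbb R^2\cong\mathbb C$ with its real inner product, and let

$$p_{ij}(\mathbf x_i,\mathbf x_j)=\langle\mathbf x_i,\mathrm i\,\mathbf x_j\rangle-\frac{\alpha}{2(n-1)}\big(\|\mathbf x_i\|^2-\|\mathbf x_j\|^2\big).$$

Every edge is zero-sum, the payoffs are $\alpha$-strongly concave, and $\mathbf x^*=\mathbf 0$. The payoffs are edgewise $1$-smooth if $\alpha\le n-1$, and blockwise $1$-smooth if $\alpha\le1$. If all players play the same $z\in\mathbb C$, then $\eta\mathbf v_i=kz$, where $k=\eta(-\alpha+(n-1)\mathrm i)$. On such profiles, GA and OGA become

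$$z_{t+1}=(1+k)z_t\qquad\text{and}\qquad z_{t+1}=(1+2k)z_t-kz_{t-1}.$$

**Under edgewise smoothness, OGA can diverge at $\eta=1/(2n\beta)$.** Take $n\ge15$, $\alpha=n-1$ and $\beta=1$. Then $k=s(\mathrm i-1)/2$ with $s=1-1/n$, and $s^4>3/4$. The roots $\lambda_1,\lambda_2$ of $\lambda^2-(1+2k)\lambda+k$ satisfy

$$|\lambda_1+\lambda_2|^2=(1-s)^2+s^2>2|k|^2,\qquad|\lambda_1-\lambda_2|^2=|1+4k^2|=\sqrt{1+4s^4}>2 .$$

By the parallelogram law, $|\lambda_1|^2+|\lambda_2|^2>1+|\lambda_1\lambda_2|^2$. Thus $(1-|\lambda_1|^2)(1-|\lambda_2|^2)<0$, and exactly one root lies outside the unit circle. Since $1$ is not a root, the standard start $z_1=z_0\ne0$ has a nonzero component along both roots. Hence $|z_t|\to\infty$.

**Under blockwise smoothness, the constant in (1) can fail for a nonstandard start.** Take $n=4$, $\beta=1$ and $\eta=1/8$. Choose $|z_0|=|z_1|=r$ with phases such that $|z_2|=(|1+2k|+|k|)r$. As $\alpha\to0$, we have $k\to3\mathrm i/8$, and so

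$$\|\mathbf x^2\|^2\to4\,(13/8)^2r^2>10r^2=2(n+1)r^2 .$$

**The GA bound fails under blockwise or edgewise smoothness.** Take $n=6$ and $\alpha=\beta=1$, so that both conditions hold. The step size of Theorem 3 is $1/12$. Then $|1+k|^2=146/144>1$, and GA diverges.

## 5 Conclusion

Exponential convergence of OGA in strongly concave NZSGs follows from three elementary facts. Independent coin tosses show that the game is monotone. Smoothness alone controls the excess length of the optimistic step. A Euclidean distance then contracts up to that excess. The second fact uses the exact form of the unconstrained update, and we do not know whether it has an analogue for projected dynamics.
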